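# Above the Minimax Rate, Information Enters Generalization Bounds Linearly and Stability Multiplies It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that in every learning problem with bounded loss, the excess risk of every algorithm is at most twice its excess training risk plus $O(\epsilon_n+(1+I)/n)$. Here $\epsilon_n$ is the minimax rate of the problem and $I$ is the mutual information or conditional mutual information of the algorithm. No Bernstein condition, convexity or realizability is needed. For a $\beta$-uniformly stable algorithm, the term $I/n$ can further be multiplied by $\tilde O(n^{1/3}\beta)$, and the exponent $1/3$ is optimal.

## 1 Introduction

Information-theoretic analysis bounds the generalization error by $\sqrt{I/n}$, where $I$ is the input-output mutual information (IOMI) [1, 2, 3] or the conditional mutual information (CMI) [4]. These bounds apply to every algorithm, but their rate is often too slow.

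Two remedies have been studied. The first replaces $\sqrt{I/n}$ by $I/n$. It requires a small training loss [4], or a Bernstein or central condition on the distribution [5, 6]. The second was proposed by Wang and Mao [7] in response to the counterexamples of [8]. It replaces the range of the loss by a stability parameter, so that stability and information multiply. Wang and Mao also combine the two remedies, seeking bounds of the form "stability times information, plus a remainder". Their remainder is a second stability parameter, which they relate to the Bernstein condition.

Some remainder is necessary. Choosing between two hypotheses uses one bit and can cost $n^{-1/2}$ in excess risk. This cost, however, is paid by every algorithm for that problem. We show that the remainder can always be taken to be the minimax rate of the problem, and we determine the stability factor that goes with it:

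$$
\text{excess risk}\le 2\,(\text{excess training risk})+C\Big(\text{minimax rate}+\frac1n+\min\{1,\tilde O(n^{1/3}\beta)\}\,\frac In\Big).
$$

Our contributions are as follows.

- We prove a bound linear in the information for every bounded loss, distribution and algorithm, without logarithmic factors (Theorem 3.1). It holds for IOMI, for CMI and for the hypotheses-conditioned CMI of [7].
- We deduce that every empirical risk minimizer (ERM) is minimax optimal up to a constant factor and an additive term of the form complexity$/n$. A bound of this kind was known for convex Lipschitz losses [9].
- We prove the product bound for uniformly stable algorithms (Theorem 4.1). We also show that the IOMI product bounds stated in [7] do not hold.
- We construct a problem on which the factor $n^{1/3}\beta$ is necessary up to logarithms (Theorem 5.1).
- We extend the excess risk bounds to the evaluated CMI, which covers every ERM over a VC class of losses (Theorem 6.1).

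## 2 Preliminaries

**Notation.** The letter $C$ denotes a universal constant that may change between occurrences. Logarithms are natural unless a base is shown, and $n\ge3$. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Generalization Error and Minimax Rate.** A learning problem is a loss $\ell:\mathcal W\times\mathcal Z\to[0,1]$. To avoid measurability questions, $\mathcal W$ is countable and $\mathcal Z$ is standard Borel. An algorithm receives $S=(Z_1,\dots,Z_n)\sim\mu^n$ and an independent seed $R$, and returns $W=\mathcal A(S,R)\in\mathcal W$. Let $L_\mu$ and $L_S$ be the population and empirical risks, and let $L^*=\inf_wL_\mu(w)$. Define

$$
\mathcal E=\mathbb E[L_\mu(W)-L_S(W)],\qquad \mathcal R=\mathbb EL_\mu(W)-L^*,\qquad \widehat{\mathcal R}=\mathbb EL_S(W)-L^*.
$$

Then $\mathcal R=\widehat{\mathcal R}+\mathcal E$. The excess training risk $\widehat{\mathcal R}$ is at most the optimization error $\mathbb E[L_S(W)-\inf_wL_S(w)]$. The minimax rate is

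$$
\epsilon_n=\inf_{\mathcal B}\sup_\nu\Big(\mathbb E_{S\sim\nu^n}L_\nu(\mathcal B(S))-\inf_wL_\nu(w)\Big),
$$

where $\mathcal B$ ranges over randomized algorithms with outputs in $\mathcal W$. We write $\bar\epsilon=\epsilon_n+1/n$.

**Uniform Stability.** We use the strong notion of [7], which for deterministic algorithms is that of [10]. An algorithm is $\beta$-uniformly stable if $|\ell(\mathcal A(s,r),z)-\ell(\mathcal A(s',r),z)|\le\beta$ for all $r$ and $z$, whenever $s$ and $s'$ differ in one element. Let $W^i$ be the output, with the same seed, when $Z_i$ is replaced by an independent copy $Z_i'$. Comparing $\ell(W,Z_i)$ with $\ell(W^i,Z_i)$ gives $|\mathcal E|\le\beta$.

**Information Measures.** Let $U_1,\dots,U_n$ be fair bits. In the CMI setting [4], $\widetilde Z$ is an $n\times2$ matrix of independent examples, and $Z_i=\widetilde Z_{i,U_i}$. In the hypotheses-conditioned setting [7], $\widetilde W_i=(W,W^i)$, and $\widehat Z_i$ equals $Z_i$ or $Z_i'$ according to an independent bit $U_i$. We work with

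$$
\iota=\frac1n\sum_{i=1}^nH^2(P_{W,Z_i},P_W\otimes\mu).
$$

Our bounds transfer to the usual measures through the following lemma.

**Lemma 2.1.** *We have*

$$
\iota\le\frac1n\sum_{i=1}^n\min\big\{I(W;Z_i),\ 4I(W;U_i|\widetilde Z_i),\ 4I(\widehat Z_i;U_i|\widetilde W_i)\big\}.
$$

*In particular, $\iota\le I(W;S)/n$ and $\iota\le4I(W;U|\widetilde Z)/n$.*

## 3 Bounds for Arbitrary Algorithms

**Theorem 3.1.** *For every learning problem, distribution and algorithm,*

$$
|\mathcal E|\le C\Big(\sqrt{\mathcal R\,(\bar\epsilon+\iota)}+\bar\epsilon+\iota\Big).
$$

*Consequently, $\mathcal R\le2\widehat{\mathcal R}+C(\bar\epsilon+\iota)$.*

Without $\bar\epsilon$, this is the inequality that a Bernstein condition provides. Thus every problem behaves as if it satisfied that condition, until its minimax rate is reached.

*Proof Sketch of Theorem 3.1.* We first show that on a sample of size $m\le n$, no hypothesis can look much better than $L^*$ once it is penalized by its excess risk. The Bernoulli theorem converts this into a rate-distortion bound for the law of $W$. Chaining then splits $\ell(W,\cdot)$ into two parts. One generalizes however $W$ depends on $S$. The other has $L_1(\mu)$ norm $O(\mathcal R+\bar\epsilon)$, so it satisfies a Bernstein condition on average. Appendix B gives the full proof. ∎

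**Corollary 3.1.** *Let $\mathcal A$ have optimization error at most $\xi$.*

*(a) If $\mathcal W$ is finite, then $\mathcal R\le2\xi+C(\epsilon_n+\log(2|\mathcal W|)/n)$.*

*(b) If $\mathcal W$ is the unit ball of a $d$-dimensional normed space and $\ell$ is $1$-Lipschitz in $w$, then $\mathcal R\le2\xi+C(\epsilon_n+d\log n/n)$.*

*Proof.* For (a), use $I(W;S)\le\log|\mathcal W|$. For (b), round the output to a $1/n$-net of size at most $(3n)^d$. Apply the theorem to a countable dense set containing the net, which has the same $L^*$ and $\epsilon_n$. ∎

For convex losses on the Euclidean ball, $\epsilon_n=O(n^{-1/2})$. Part (b) then gives, in expectation, the rate $\tilde O(d/n+n^{-1/2})$ of Carmon, Livni and Yehudayoff [9]. Convexity enters only through the value of $\epsilon_n$.

## 4 Bounds for Stable Algorithms

The range of the loss in an IOMI bound cannot simply be replaced by $\beta$.

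**Example 1.** Let $Z_i$ be fair bits, let $W$ be their mean, and let $\ell(w,z)=|w-z|$. Then

$$
\mathcal E=2\operatorname{Var}(W)=\frac1{2n},\qquad\beta=\frac1n,\qquad I(W;Z_i)\le\frac{\log(n+1)}n.
$$

Hence $\beta\sqrt{2I(W;Z_i)}=o(\mathcal E)$. In the notation of [7], $\gamma_1=1/(2n)$ and $\gamma_2^2=1/(4n^3)$. The example therefore contradicts Theorems 3.1–3.3 and Corollary 3.1 of [7], as stated in the October 2023 version. Their proofs average $W^i$ given $W$, where the generalization error requires averaging given $(W,Z_i)$. The hypotheses-conditioned Theorems 4.1 and 4.3 of [7] are not affected.

A product bound does hold once the minimax rate is included.

**Theorem 4.1.** *If $\mathcal A$ is $\beta$-uniformly stable, then*

$$
|\mathcal E|\le\tfrac12\mathcal R+C\big(\bar\epsilon+\beta\sqrt n\,\iota^{3/2}\log^4n\big).\tag{1}
$$

*Moreover,*

$$
\mathcal R\le2\widehat{\mathcal R}+C\big(\bar\epsilon+\min\{1,\ n^{1/3}\beta\log^3n\}\,\iota\big).\tag{2}
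$$

For instance, suppose that $\epsilon_n$ and $\widehat{\mathcal R}$ are $O(n^{-1/2})$, and that $\beta=I(W;S)/n=n^{-2/5}$. The classical IOMI bound gives $\mathcal R=O(n^{-1/5})$. Stability alone, or Theorem 3.1 alone, gives $O(n^{-2/5})$. Inequality (1) gives $\tilde O(n^{-1/2})$.

*Proof Sketch of Theorem 4.1.* At accuracy $a$, the problem has a cover of log-size about $n\bar\epsilon/a$. We use these covers to draw a replica $\overline W$ that has the same law as $W$ and is a differentially private function of $S$. Its losses agree with those of $W$ up to $a\approx(\beta^2n\bar\epsilon)^{1/3}$, apart from an error that is small in $L_1(\mu)$. Privacy controls the scales above $a$. Information is needed only below $a$, where it costs $a\iota$. Appendix C gives the full proof. ∎

## 5 Tightness of the Bounds

The choice between two hypotheses shows that $\epsilon_n$ cannot be dropped from Theorem 3.1. Neither can the information term.

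**Example 2.** Let $\mu$ be uniform on $[2n]$, let $\mathcal W$ consist of the subsets of $[k]$ for some $k\le n$, and let $\ell(w,z)=\mathbf 1\{z\in w\}$. The empty set is always optimal, so $\epsilon_n=0$. The ERM $W=[k]\setminus S$ has $I(W;S)\le k\log2$ and $\mathcal R\ge k/(4n)$.

The stability factor in (2) is also optimal up to logarithms.

**Theorem 5.1.** *Along an infinite sequence of sample sizes, there are finite learning problems, distributions and deterministic $\beta$-uniformly stable algorithms such that*

$$
|\widehat{\mathcal R}|+\bar\epsilon=o(\mathcal R)\qquad\text{and}\qquad\mathcal R\ge\frac{n^{1/3}\beta}{\log^3n}\cdot\frac{I(W;S)}n.
$$

*Proof Sketch of Theorem 5.1.* Each point has a clock that advances one step when the point joins the sample, and barely moves when another point does. A baseline loss is a sawtooth function of the clock, with period $M\approx n^{1/3}$. The algorithm adds loss at unseen points that are about to cross the steep edge of the sawtooth. When such a point joins the sample, the added loss disappears and the baseline rises by nearly the same amount. The algorithm is therefore stable, although it overfits heavily on about a $1/M$ fraction of the points. A hierarchy of clocks keeps the minimax rate below $1/M$. Appendix D gives the full proof. ∎

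## 6 Extensions

**Evaluated CMI.** Let $\Lambda$ be the $n\times2$ matrix of losses of $W$ on the supersample. The evaluated CMI [4] is $I(\Lambda;U|\widetilde Z)$. It can be small even when $W$ encodes the whole sample.

**Theorem 6.1.** *If $\mathcal A$ is $\beta$-uniformly stable, which always holds with $\beta=1$, then*

$$
\mathcal R\le3\widehat{\mathcal R}+C\Big(\bar\epsilon+\min\{1,\ n^{1/3}\beta\log^3n\}\,\frac{I(\Lambda;U|\widetilde Z)}n\Big).
$$

**VC Classes of Losses.** Suppose the functions $\ell(w,\cdot)$ are binary and have VC dimension $1\le d\le n$. By the Sauer–Shelah lemma, the evaluated CMI is at most $d\log(2en/d)$. Every ERM then satisfies $\mathcal R\le C(\epsilon_n+d\log(2en/d)/n)$, even when $\epsilon_n$ is far below the uniform convergence rate $\sqrt{d/n}$.

## 7 Related Works and Additional Discussions

**Fast Rates.** The closest result to Theorem 3.1 is [9]. It splits a convex loss into a linear part and a nonnegative Bregman divergence. Lemma B.3 provides a substitute for that splitting in an arbitrary problem. A similar separation into a slow and a fast term occurs in multiclass classification [11]. Hellinger information was used for generalization bounds in [12].

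**Stability and Information.** Theorem 4.3 of [7] bounds $|\mathcal E|$ by $\beta$ times the hypotheses-conditioned CMI, plus a remainder that can be of order $\beta$. It is incomparable with Theorem 4.1, whose remainder is the minimax rate. The lower bounds of [8, 13, 14] show that information can be large for accurate learners. Our results address the complementary question of how much excess risk a given amount of information permits.

**Sources of the Techniques.** Shalev-Shwartz et al. [15] showed that learnability forces the minimal empirical risk to converge to $L^*$. Lemma B.1 is a rate-preserving statement of this kind. We use the Bernoulli theorem of Bednorz and Latała [16] in the distributional form of Liu and Zadik [17]. Our decomposition is modeled on those of [17, 18] and on chained mutual information [19]. The decomposition in [18] is governed by two-sided uniform convergence, which learnability does not imply.

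The replica is built from the median mechanism [20], private multiplicative weights [21] and weighted majority [22]. Privacy was used earlier to analyze stable algorithms in [23].

## 8 Concluding Remarks

Above the minimax rate, information enters the excess risk linearly, and uniform stability multiplies it by $n^{1/3}\beta$ up to logarithms. Our bounds hold in expectation and need a bounded loss. They say nothing when the problem is not learnable from $n$ examples. Theorem 5.1 covers IOMI and the standard and evaluated CMI. It does not cover the hypotheses-conditioned CMI, for which the best stability factor remains open.

## Appendix A: Some Useful Lemmas

In Appendices A–C we allow the $Z_i$ to be independent with different laws $\mu_i$, which is needed for Theorem 6.1. Then $\mu=\frac1n\sum_i\mu_i$, the copy $Z_i'$ has law $\mu_i$, and $\iota$ is defined with $P_W\otimes\mu_i$.

Write $\ell_w=\ell(w,\cdot)$, $\mathrm{ex}(w)=L_\mu(w)-L^*$, $\mu h=\int h\,d\mu$ and $t=\mathcal R+\bar\epsilon$. Let $\mathrm{clip}_b$ be the projection onto $[-b,b]$. For a random function $h$, put

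$$
\mathrm{gen}(h)=\mathbb E\Big[\mu h-\frac1n\sum_ih(Z_i)\Big],
$$

so that $\mathcal E=\mathrm{gen}(\ell_W)$.

**Lemma A.1 (Donsker–Varadhan).** *For bounded $f$,*

$$
-\log\mathbb E_Qe^{-f}=\min_P\{\mathrm{KL}(P\|Q)+\mathbb E_Pf\},
$$

*and the minimum is attained at $dP\propto e^{-f}dQ$. In particular, if $\mathbb Ee^{f(y,S)}\le1$ for every $y$, then $\mathbb Ef(Y,S)\le I(Y;S)$.*

**Lemma A.2 ([17, Theorem 2.1]).** *Let $V$ be a finitely supported random vector in $\mathbb R^m$. For $s>0$, define*

$$
\mathrm{RD}(s)=\inf\Big\{I(V;V')+\mathbb E\sum_j\min\{1,(V_j-V_j')^2/s^2\}\Big\},
$$

*where the infimum is over couplings in which $V'$ has the law of $V$. Then*

$$
\int_0^\infty\mathrm{RD}(s)\,ds\le C\sup\mathbb E\langle\sigma,V\rangle,
$$

*where the supremum is over couplings of $V$ with a uniform $\sigma\in\{\pm1\}^m$.*

Call two laws *$(\kappa,\delta)$-close* if $P(A)\le e^\kappa P'(A)+\delta$ and $P'(A)\le e^\kappa P(A)+\delta$ for all events $A$. The parameters add under independent composition and are preserved by post-processing [24]. Treating positive and negative parts separately gives, for $\kappa<1$ and $|\varphi|\le4$,

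$$
|\mathbb E_P\varphi-\mathbb E_{P'}\varphi|\le2\kappa\,\mathbb E_{P'}|\varphi|+8\delta.\tag{3}
$$

**Lemma A.3 (Sparse vector [24, Theorem 3.25]).** *Fix a threshold, an integer $c\ge1$, $\kappa\in(0,1)$ and $\delta\in(0,1/2)$, and let $s=\beta\sqrt{32c\log(1/\delta)}/\kappa$. Answer each adaptively chosen real query "yes" if its value plus fresh Laplace$(2s)$ noise reaches the threshold plus Laplace$(s)$ noise. Redraw the threshold noise after each "yes", and stop after $c$ of them. On two inputs for which every query differs by at most $\beta$, the laws of the answers are $(\kappa,\delta)$-close.*

**Lemma A.4.** *Let $g$ be a random function generated from $W$ and independent randomness, with $|g|\le a$. Then*

$$
|\mathrm{gen}(g)|\le2\sqrt{a\iota\,\mathbb E\mu|g|}+a\iota.
$$

*Proof.* By averaging over the extra randomness, we may assume that $g$ is determined by $W$. Let $p,q$ be densities of $P_{W,Z_i}$ and $P_W\otimes\mu_i$, and let $H_i$ be their Hellinger distance. Since $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$,

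$$
\Big|\int g\,(p-q)\Big|\le2H_i\sqrt{a\,\mathbb E\mu_i|g|}+aH_i^2.
$$

Average over $i$ and apply Cauchy–Schwarz. ∎

*Proof of Lemma 2.1.* The first bound is $H^2\le\mathrm{KL}$. Next, $U_i$ is independent of $\widetilde Z_i$ in the CMI setting, and of $\widetilde W_i$ in the hypotheses-conditioned setting. The two CMI terms are therefore at least $I(W,\widetilde Z_{i,0};U_i)$ and $I(W,\widehat Z_i;U_i)$, respectively. Both equal $\frac12\mathrm{KL}(P\|\bar P)+\frac12\mathrm{KL}(Q\|\bar P)$, where $P=P_{W,Z_i}$, $Q=P_W\otimes\mu$ and $\bar P=(P+Q)/2$. This is at least $H^2(P,Q)/4$, by $H^2\le\mathrm{KL}$ and the triangle inequality for $H$. The final claims follow from superadditivity of mutual information over independent coordinates. ∎

## Appendix B: Omitted Proofs in Section 3

For a finite measure $\nu$, define

$$
\Phi(\nu)=\sup_w\int(L^*-\ell_w)\,d\nu.
$$

This functional is convex and positively homogeneous, and $\Phi(\mu)=0$. Hence $\Phi(\nu+s\mu)\le\Phi(\nu)$ for $s\ge0$.

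**Lemma B.1.** *If $1\le m\le n$ and $X_1,\dots,X_m$ are i.i.d. from $\mu$, then*

$$
\mathbb E\,\Phi\Big(\sum_{j\le m}\delta_{X_j}+m\mu\Big)\le312\,n\bar\epsilon.
$$

*Proof.* Let $\alpha=m/2$. Let $\Gamma=\sum y\,\delta_z$ be the gamma random measure, where $(z,y)$ ranges over a Poisson process of intensity $\alpha\mu(dz)\,y^{-1}e^{-y}dy$. Put

$$
\nu=\Gamma+\tfrac13\alpha\mu,\qquad\bar\nu=\mathbb E\nu=\tfrac43\alpha\mu,\qquad V=\mathbb E\Phi(\nu).
$$

We bound $V$ by comparing two couplings of $\Gamma$ with a sample.

*The first coupling.* Let $c=6n/\alpha$ and $q=c/(1+c)$. Given $\Gamma$, let $N$ be a Poisson process of intensity $c\Gamma$. Let $N_0$ be an independent Poisson process of intensity $2n\mu$. Given $\nu$ and their number, the points of $N+N_0$ in random order are i.i.d. from $\nu/\nu(\mathcal Z)$. By Chebyshev's inequality for $N_0$, there are fewer than $n$ points with conditional probability at most $2/n$.

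Give the first $n$ points to a learner with worst-case excess risk at most $\bar\epsilon$, and use a fixed hypothesis if there are too few. The output $W'$ satisfies

$$
\mathbb E\int(L^*-\ell_{W'})\,d\nu\ge V-\tfrac43\alpha(\bar\epsilon+2/n)\ge V-4\alpha\bar\epsilon.
$$

It depends on $\Gamma$ only through $N$. Gamma–Poisson conjugacy gives

$$
\mathbb E[\Gamma|N]=\frac{\alpha\mu+N}{1+c}=\alpha\mu+(1-q)\xi,\qquad\xi=N-\mathbb EN.
$$

Therefore

$$
V-4\alpha\bar\epsilon\le\mathbb E\Phi\big(\bar\nu+(1-q)\xi\big).\tag{4}
$$

*The second coupling.* We can write $N=\sum j\,\delta_z$ over a Poisson process of pairs $(z,j)$, $j\ge1$, with intensity

$$
\alpha\mu(dz)\int_0^\infty\frac{(cy)^je^{-cy}}{j!}\,\frac{e^{-y}}y\,dy=\alpha\mu(dz)\,\frac{q^j}j.
$$

Mark each pair with an independent gamma variable $y$ of shape $2j$ and rate $r=1/(1-\sqrt q)$. The pairs $(z,y)$ form a Poisson process. Its density with respect to $\alpha\mu(dz)\,dy$ is

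$$
\sum_{j\ge1}\frac{q^j}j\,\frac{r^{2j}y^{2j-1}e^{-ry}}{(2j-1)!}=\frac{2e^{-ry}\big(\cosh(\sqrt q\,ry)-1\big)}y\le\frac{e^{-y}}y.
$$

Adding an independent Poisson process with the missing intensity produces a copy $\Gamma'$ of $\Gamma$. The measure $\mathbb E[\Gamma'|N]$ is $2N/r$ plus a deterministic measure, so it equals $\alpha\mu+2(1-\sqrt q)\xi$. By Jensen's inequality,

$$
\mathbb E\Phi\big(\bar\nu+2(1-\sqrt q)\xi\big)\le V.\tag{5}
$$

*Comparison.* Let $\rho=(1+\sqrt q)/2$, so that $1-q=2\rho(1-\sqrt q)$. Convexity, $\Phi(\bar\nu)=0$, (4) and (5) give $V-4\alpha\bar\epsilon\le\rho V$. Since $1-\rho\ge(1-q)/4$,

$$
V\le16\alpha(1+c)\bar\epsilon\le104\,n\bar\epsilon.
$$

*Extracting an i.i.d. sample.* In the stick-breaking representation of $\Gamma$ [25], the atoms have i.i.d. locations $X_j\sim\mu$, independent of their weights. The first $m$ atoms have expected total weight $p\alpha$, where $p=1-(\alpha/(\alpha+1))^m\ge2/3$. Given the multiset $\{X_1,\dots,X_m\}$, the mean of $\nu$ is

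$$
\frac{p\alpha}m\sum_{j\le m}\delta_{X_j}+\Big(\frac43-p\Big)\alpha\mu.
$$

Since $\frac43-p\le p$, Jensen's inequality gives $V\ge\frac{p\alpha}m\,\mathbb E\Phi(\sum_{j\le m}\delta_{X_j}+m\mu)$. Finally, $p\alpha/m\ge1/3$. ∎

For $k\in\mathbb Z$, let $\phi_k(x)=\min\{4^kx^2,1\}$ and $d_k(w,w')=\mu\,\phi_k(\ell_w-\ell_{w'})$. Given a law $Q$ on $\mathcal W$ and an integer $1\le m\le n$, define

$$
\Psi_k=-\mathbb E_{W\sim Q}\log\mathbb E_{W'\sim Q}\,e^{-md_k(W,W')/2}.
$$

**Lemma B.2.** $\sum_{k\in\mathbb Z}2^{-k}\Psi_k\le C\big(m\,\mathbb E_Q\mathrm{ex}(W)+n\bar\epsilon\big)$.

*Proof.* Draw $X_1,\dots,X_m$ i.i.d. from $\mu$. Define $\widehat\Psi_k$ as $\Psi_k$, with $\sum_j\phi_k(\ell_W(X_j)-\ell_{W'}(X_j))$ in place of $md_k/2$. Jensen's inequality and the bound $e^{-x}\le1-x/2$ on $[0,1]$ give

$$
\mathbb E\widehat\Psi_k\ge-\mathbb E_W\log\mathbb E_{W'}\big(1-d_k(W,W')/2\big)^m\ge\Psi_k.
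$$

Fix the $X_j$, and let $V_j=\ell_W(X_j)-L^*$ with $W\sim Q$. Lemma A.1 gives $\widehat\Psi_k\le\mathrm{RD}(2^{-k})$. Since $\mathrm{RD}$ is nonincreasing, Lemma A.2 yields

$$
\sum_k2^{-k}\widehat\Psi_k\le C\sup\mathbb E\langle\sigma,V\rangle.
$$

If $V$ is not finitely supported, round it to a grid and let the mesh tend to zero. Each $\widehat\Psi_k$ and the right side converge, so the inequality persists by Fatou's lemma.

Under any coupling,

$$
\langle\sigma,V\rangle=\sum_jV_j-2\sum_{\sigma_j=-1}V_j\le\sum_jV_j+4m\,\mathrm{ex}(W)+2\Phi\Big(\sum_{\sigma_j=-1}\delta_{X_j}+2m\mu\Big).
$$

The mean of the right side does not depend on the coupling. Now average over the $X_j$. The first two terms contribute $5m\,\mathbb E_Q\mathrm{ex}(W)$. For fixed $\sigma$, apply Jensen's inequality to the $X_j$ with $\sigma_j=1$, and use $\Phi(\nu+s\mu)\le\Phi(\nu)$. This bounds the last term by $2\,\mathbb E\Phi(\sum_j\delta_{X_j}+m\mu)$, and Lemma B.1 applies. ∎

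**Lemma B.3.** *Let $Q$ be the law of the output $W$. There is a Markov kernel assigning to each $w$ a random function $u_w$, with the following properties.*

*(i) The residual $g_w=\ell_w-u_w$ satisfies $|g_w|\le4$ and $\mathbb E\mu|g_W|\le Ct$.*

*(ii) Let $\overline W\sim Q$ be jointly distributed with $(W,S)$ in any way. Draw $u$ and $\bar u$ from the kernel at $W$ and $\overline W$, using independent randomness. If $F:\mathbb R^2\to\mathbb R$ is $1$-Lipschitz for the maximum norm, then $|\mathrm{gen}(F(u,\bar u))|\le C\sqrt{t\bar\epsilon}$.*

*Proof.* Since $1/2\le n\bar\epsilon/t\le n$, the integer $m=\lceil n\bar\epsilon/t\rceil$ satisfies $1\le m\le n$ and $mt\le2n\bar\epsilon$. Lemma B.2 gives

$$
\Sigma:=\sum_k2^{-k}\Psi_k\le Cn\bar\epsilon.
$$

Let $k_0=-\lceil\log_2n\rceil$. Given $w$, draw $Y_k$ independently for $k\ge k_0$, with probabilities proportional to $Q(w')e^{-md_k(w,w')/2}$. By Lemma A.1,

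$$
\mathbb E\,\mathrm{KL}(P_{Y_k|W}\|Q)+\frac m2\,\mathbb Ed_k(W,Y_k)=\Psi_k.\tag{6}
$$

Define

$$
h_k=\ell_{Y_k},\qquad v_k=\mathrm{clip}_{3\cdot2^{-k}}(h_k-h_{k-1}),\qquad u^{(k)}=h_{k_0}+\sum_{k_0<j\le k}v_j,
$$

and let $u_w$ be the uniform limit of $u^{(k)}$.

(i) Fix $z$. If $|\ell_w(z)-h_k(z)|\le2^{-k}$ for all $k$, no clipping occurs and $g_w(z)=0$. Otherwise let $k$ be the first index at which this fails. Then $k\ge1$ and $u^{(k-1)}(z)=h_{k-1}(z)$, so

$$
|g_w(z)|\le2^{1-k}+\sum_{j\ge k}3\cdot2^{-j}=8\cdot2^{-k}.
$$

Thus $|g_w|\le4$ and $|g_w|\le8\sum_k2^{-k}\phi_k(\ell_w-h_k)$. By (6), $\mathbb E\mu|g_W|\le16\Sigma/m\le Ct$.

(ii) Use bars for the objects drawn from $\overline W$. For $k>k_0$, put

$$
x_k=\frac{F(u^{(k)},\bar u^{(k)})-F(u^{(k-1)},\bar u^{(k-1)})}{3\cdot2^{-k}}\in[-1,1],\qquad A_k=\sum_{j=k_0}^k\Psi_j.
$$

We have

$$
v_k^2\le9\cdot4^{-k}\big[\phi_k(\ell_w-h_k)+\phi_{k-1}(\ell_w-h_{k-1})\big].
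$$

This follows from clipping if either term in the bracket equals $1$, and from the triangle inequality otherwise. Hence (6) gives $\mathbb E\mu x_k^2\le4A_k/m$.

The function $x_k$ is determined by $(Y_j,\bar Y_j)_{j\le k}$. Comparing their conditional law with a product of copies of $Q$ and using (6), their mutual information with $S$ is at most $2A_k$.

For a fixed function $|x|\le1$ and $|\lambda|\le1$, the bound $e^{-y}\le1-y+y^2$ on $[-1,1]$ gives

$$
\mathbb E\exp\Big(\lambda n\,\mu x-\lambda\sum_ix(Z_i)-\lambda^2n\,\mu x^2\Big)\le1.
$$

Lemma A.1 with $\lambda=\pm\sqrt{m/n}$ now yields $|\mathrm{gen}(x_k)|\le6A_k/\sqrt{mn}$.

The initial term $F(h_{k_0},\bar h_{k_0})$ takes values in an interval of length one. It carries information at most $2\Psi_{k_0}\le m4^{k_0}\le1/n$. By Hoeffding's lemma and Lemma A.1, it contributes at most $1/n$. Summing,

$$
|\mathrm{gen}(F(u,\bar u))|\le\frac1n+\frac{18}{\sqrt{mn}}\sum_k2^{-k}A_k\le\frac1n+\frac{36\Sigma}{\sqrt{mn}}\le C\sqrt{t\bar\epsilon}.\qquad∎
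$$

*Proof of Theorem 3.1.* Write $\ell_W=u_W+g_W$. Apply Lemma B.3(ii) with $F(x,y)=x$ to the first part, and Lemma A.4 to the second:

$$
|\mathcal E|\le C\sqrt{t\bar\epsilon}+C\sqrt{t\iota}+4\iota.
$$

Substituting $t=\mathcal R+\bar\epsilon$ gives the first claim. The AM–GM inequality then gives $|\mathcal E|\le\mathcal R/2+C(\bar\epsilon+\iota)$, and $\mathcal R=\widehat{\mathcal R}+\mathcal E$ gives the second claim. ∎

## Appendix C: Omitted Proofs in Section 4

**Lemma C.1.** *For $a=2^{-k}\le1$, there is a set $\mathcal N_a\subseteq\mathcal W$ with $\log|\mathcal N_a|\le Cn\bar\epsilon/a+\log n$ such that every $w$ has some $h\in\mathcal N_a$ with*

$$
\mu\{|\ell_w-\ell_h|>a\}\le C(\mathrm{ex}(w)+\bar\epsilon)/a.
$$

*Proof.* For $1\le m\le n$, let $\mathcal W_m=\{w:\mathrm{ex}(w)\le n\bar\epsilon/m\}$. By Lemma B.2, every $Q$ on $\mathcal W_m$ has $\Psi_k\le K:=Cn\bar\epsilon/a$, and we may take $K\ge1$.

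Suppose $\mathcal W_m$ contained $\lceil e^{2K}\rceil$ points with pairwise $d_k>4K/m$. The uniform law on them would have $\Psi_k\ge2K-\log2>K$, a contradiction. A maximal separated set therefore has at most $e^{2K}$ points, and it covers $\mathcal W_m$ within $4K/m$.

Let $\mathcal N_a$ be the union of these sets over $m$. Since $n\bar\epsilon\ge1$, each $w$ lies in some $\mathcal W_m$ with $m\ge n\bar\epsilon/(2\,\mathrm{ex}(w)+2\bar\epsilon)$. Finally, $\mu\{|\ell_w-\ell_h|>a\}\le d_k(w,h)$. ∎

**Lemma C.2.** *There is a universal $C_1\ge1$ for which the following holds. Let $\kappa\in(0,1)$, and let $a_0\in[1/n,1]$ be a power of two with*

$$
a_0^3\ge C_1\beta^2n\bar\epsilon\,\kappa^{-2}\log^6n.\tag{7}
$$

*Then there is a Markov kernel $W\mapsto\overline W$ preserving the law of $W$ such that:*

*(i) its laws at $w$ and $w'$ are $(\kappa,1/n)$-close whenever $\|\ell_w-\ell_{w'}\|_\infty\le\beta$;*

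*(ii) the difference $\Delta=\ell_W-\ell_{\overline W}$ satisfies*

$$
a_0\,\mathbb E\mu\{|\Delta|\ge6a_0\}+\mathbb E\mu(|\Delta|-6a_0)_+\le Ct\log n.
$$

*Proof.* There are $L\le1+\log_2n$ powers of two $a\in[a_0,1]$. For each of them, run the following procedure on the input $w$, with independent randomness.

Draw $X_1,\dots,X_n$ i.i.d. from $\mu$, and give every $h\in\mathcal N_a$ weight one. Answer queries by Lemma A.3, with threshold $2a$, parameters $(\kappa/L,n^{-3})$ and cutoff

$$
c=\lceil7\log_2|\mathcal N_a|+12\log_2n\rceil\le C(n\bar\epsilon/a+\log n).
$$

In round $j$, let $p_j(z)$ be the smallest weighted median of the values $\ell_h(z)$.

1. Query $\ell_w(X_j)-p_j(X_j)$. On "yes", halve the weight of every $h$ with $\ell_h(X_j)\le p_j(X_j)$.
2. On "no", query $p_j(X_j)-\ell_w(X_j)$. If this returns "yes", halve the weight of every $h$ with $\ell_h(X_j)\ge p_j(X_j)$.

Stop at the $c$-th "yes" or after round $n$, and let $T$ be the last round.

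Let $Y$ consist of the points and answers at all scales. Draw $\overline W$ from the conditional law of $W$ given $Y$. Then $(\overline W,Y)$ and $(W,Y)$ have the same law. Composition and post-processing give (i).

For (ii), fix $w$ and a scale $a$. We have $c\le Cn\bar\epsilon\log n/a$. For large $C_1$, condition (7) therefore makes the noise scale at most $a/(20\log n)$. Except with probability $Cn^{-3}$, every noise variable is smaller than $a/2$ in absolute value. On this event, a halved $h$ has $|\ell_h-\ell_w|(X_j)>a$, and a round without "yes" has $|\ell_w-p_j|(X_j)<3a$.

*The procedure runs long enough.* Let $h$ be given by Lemma C.1, and let $q_w=\mu\{|\ell_w-\ell_h|>a\}$. Each "yes" multiplies the total weight by at most $3/4$. If the cutoff is reached, the number of times $h$ was halved is at least

$$
c\log_2(4/3)-\log_2|\mathcal N_a|\ge c/4.
$$

By Chernoff's bound, the first $c/(24q_w)$ points contain that many with $|\ell_w-\ell_h|>a$ with probability at most $2^{-c/4}\le n^{-3}$. Hence, except with probability $Cn^{-3}$,

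$$
T\ge\min\{n,\ c/(24q_w)\}.
$$

*The medians are accurate.* Let $\pi_j=\mu\{|\ell_w-p_j|\ge3a\}$, and let $\xi_j$ indicate that $X_j$ lies in this set. The process $\exp\sum_{i\le j}(\pi_i/2-\xi_i)$ is a supermartingale. When the noise is small, $\sum_{j\le T}\xi_j\le c$. By optional stopping and Markov's inequality, except with probability $Cn^{-3}$,

$$
\sum_{j\le T}\mu\{|\ell_w-p_j|\ge3a\}\le4c.\tag{8}
$$

Event (8) is determined by $(w,Y)$, so it holds for $(\overline W,Y)$ with the same probability as for $(W,Y)$. When it holds for both, the triangle inequality gives $T\mu\{|\Delta|\ge6a\}\le8c$. Therefore

$$
\mathbb E\mu\{|\Delta|\ge6a\}\le\frac{8c}n+192\,\mathbb Eq_W+Cn^{-3}\le C\Big(\frac ta+\frac{\log n}n\Big).
$$

Multiply by $6a$ and sum over the scales. Since $(|\Delta|-6a_0)_+\le\sum_a6a\,\mathbf 1\{|\Delta|\ge6a\}$ and $t\ge1/n$, claim (ii) follows. ∎

*Proof of Theorem 4.1.* Let $\kappa=1/(C_2\log n)$, where $C_2$ is a large constant chosen below. Let $a_0$ be the least power of two that is at least $1/n$ and satisfies (7). We claim that

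$$
|\mathcal E|\le\mathcal R/2+C(\bar\epsilon+a_0\iota).\tag{9}
$$

If $a_0>1$, this follows from Theorem 3.1. Assume $a_0\le1$. Then (7) and $n\bar\epsilon\ge1$ imply $\beta\le\kappa a_0$.

Draw $\overline W$ by Lemma C.2. Write $\ell_W=u+g$ and $\ell_{\overline W}=\bar u+\bar g$ by Lemma B.3. Put

$$
b=6a_0+\beta,\qquad F(x,y)=y+\mathrm{clip}_b(x-y),\qquad\tau(x)=x-\mathrm{clip}_b(x).
$$

Then

$$
\ell_W=F(u,\bar u)+\big[\mathrm{clip}_b(\Delta)-\mathrm{clip}_b(u-\bar u)\big]+\bar g+\tau(\Delta).
$$

We bound $|\mathrm{gen}|$ for each of the four terms.

*First term.* The value $F(x,y)$ is the median of $y-b$, $x$ and $y+b$, so $F$ is $1$-Lipschitz for the maximum norm. Lemma B.3(ii) gives the bound $C\sqrt{t\bar\epsilon}$.

*Second term.* It is generated from $W$ and independent randomness, and its absolute value is at most $\min\{14a_0,|g|+|\bar g|\}$. Lemma A.4 gives the bound $C(\sqrt{ta_0\iota}+a_0\iota)$.

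For the remaining terms, let $\overline W{}^i$ be drawn from the kernel of Lemma C.2 at $W^i$. The pair $(W^i,\overline W{}^i)$ has the law of $(W,\overline W)$ and is independent of $Z_i$. Given $(S,Z_i',R)$, the laws of $\overline W$ and $\overline W{}^i$ are $(\kappa,1/n)$-close, by uniform stability.

*Third term.* Apply (3) conditionally to $\varphi(w)=\mathbb Eg_w(Z_i)$, where the expectation is over the kernel of Lemma B.3. Averaging over the conditioning and over $i$ gives the bound $C\kappa t+8/n$.

*Fourth term.* Apply (3) conditionally to $\varphi(w)=\tau(\ell_W(Z_i)-\ell_w(Z_i))$. With $\Delta_i=\ell_{W^i}(Z_i)-\ell_{\overline W{}^i}(Z_i)$, stability gives

$$
|\varphi(\overline W{}^i)|\le(|\Delta_i|-6a_0)_+,\qquad|\varphi(\overline W{}^i)-\tau(\Delta_i)|\le\beta\,\mathbf 1\{|\Delta_i|\ge6a_0\}.
$$

The average over $i$ of $\mathbb E\tau(\Delta_i)$ is $\mathbb E\mu\,\tau(\Delta)$. Lemma C.2(ii) and $\beta\le\kappa a_0$ give the bound $C\kappa t\log n+8/n$.

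Altogether,

$$
|\mathcal E|\le C\big(\sqrt{t\bar\epsilon}+\sqrt{ta_0\iota}+a_0\iota+\kappa t\log n+1/n\big),
$$

with $C$ independent of $C_2$. Taking $C_2$ large and applying AM–GM proves (9).

By the definition of $a_0$, the bound $\iota\le2$ and Young's inequality,

$$
a_0\iota\le\frac4n+C\bar\epsilon^{1/3}\big(\beta\sqrt n\,\iota^{3/2}\log^4n\big)^{2/3}\le C\big(\bar\epsilon+\beta\sqrt n\,\iota^{3/2}\log^4n\big).
$$

This proves (1). Now let $x=\sqrt n\,\iota^{3/2}\log^4n$. Combining (1), Theorem 3.1 and $|\mathcal E|\le\beta$ gives

$$
|\mathcal E|\le\mathcal R/2+C(\bar\epsilon+\min\{\iota,\beta,\beta x\}).
$$

Since $\min\{1,x\}\le x^{2/3}\le n^{1/3}\iota\log^3n$, inequality (2) follows. ∎

## Appendix D: Omitted Proof in Section 5

Let $J$ be large. Put $P_j=2^{2^{J-j}}$ for $1\le j\le J$, and $P_{J+1}=1$. Then $2P_{j+1}\le P_j\le2P_{j+1}^2$. Let

$$
M=P_1,\qquad n=M^3(\log_2M)^4,\qquad\mathcal Z=[2n],
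$$

and let $\mu$ be uniform on $\mathcal Z$. Note that $2^J=2\log_2M$.

**Step 1: A sawtooth driven by $J$ clocks.** Let $\psi$ be the $M$-periodic function equal to $\min\{x,1\}-x/M$ on $[0,M]$. It is $1$-Lipschitz with values in $[0,1]$. Let $\bar\psi$ be its mean.

Given $\theta\in\mathbb R^J$, let $\tau_1=\theta_1$. For $j\ge2$, let $\tau_j$ be the unbiased random rounding of $\tau_{j-1}$ to an adjacent point of the grid $\theta_j+P_j\mathbb Z$. Thus $\tau_j$ has at most $2^{j-1}$ possible values. Define $u_0=0$ and

$$
u_j(\theta)=\mathbb E\psi(\tau_j),\qquad b(\theta)=u_J(\theta+\mathbf 1)-u_J(\theta)+1/M.
$$

These functions are $M$-periodic in each coordinate. Adding $s$ to every $\theta_j$ adds $s$ to every $\tau_j$. Since $\psi(x)+x/M$ is nondecreasing and $1$-Lipschitz, it follows that $0\le b\le1$.

The function $u_J$ is $(2/P_{j+1})$-Lipschitz in $\theta_j$. To see this, let $\mathcal I_j$ be linear interpolation on the $j$-th grid, and let $\psi_j=\mathcal I_{j+1}\cdots\mathcal I_J\psi$. Then $\psi_j$ takes values in $[0,1]$ and is $(1/P_{j+1})$-Lipschitz. Also $u_J=\psi_1(\theta_1)$, which settles $j=1$. For $j\ge2$, moving the $j$-th grid by $s$ changes $\mathcal I_j\psi_j$ by at most $|s|/P_{j+1}+|s|/P_j$. The remaining interpolations do not increase the supremum norm.

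Let $B_1=\mathbb R^J$. For $2\le j\le J+1$, let $B_j$ be the set of $\theta$ for which some possible value of $\tau_{j-1}$ is within $3P_j$ of $M\mathbb Z$. It depends only on $\theta_1,\dots,\theta_{j-1}$. The $j$-th rounding moves a point by at most $P_j$, and $\psi$ is affine on $[1,M]$. Hence

$$
B_{j+1}\subseteq B_j,\qquad u_j=u_{j-1}\text{ outside }B_j,\qquad b=0\text{ outside }B_{J+1}.
$$

If $\theta$ is uniform modulo $M$, invariance under common shifts gives

$$
\mathbb Eu_j=\bar\psi\quad(j\ge1),\qquad\mathbb Eb=1/M,\qquad\mathbb P(B_j)\le q_j/2,\quad\text{where }q_j=2^{J+3}P_j/M.
$$

**Step 2: Clocks determined by a set.** For each $j\le J$, choose unit vectors $v_z^j\in\{\pm r_j^{-1/2}\}^{r_j}$, $z\in\mathcal Z$, with

$$
|\langle v_z^j,v_{z'}^j\rangle|\le P_{j+1}/M\qquad(z\ne z').
$$

By Hoeffding's inequality, random signs achieve this with $r_j\le CM^2\log n/P_j$.

For $D\subseteq\mathcal Z$, let $y_j(D)=\sum_{z\in D}v_z^j$. Each coordinate has at most $4n+1$ possible values. The tuple $(y_1,\dots,y_j)$ therefore has at most $e^{K_j}$ possible values, where $K_j=CM^2\log^2n/P_j$. Define $K_{J+1}$ by the same formula.

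Given $y=(y_1,\dots,y_J)$, assign to each $z$ the clocks

$$
\theta_j(z)=\omega_j(z)+\langle v_z^j,y_j\rangle,
$$

with offsets $\omega_j(z)$ fixed in Step 3. In this way $u_j$, $b$ and $B_j$ become functions and subsets of $\mathcal Z$, indexed by $y$.

**Step 3: Concentration.** Suppose $|f|\le\mathbf 1_B$ and $K\ge\log n$. By Bernstein's inequality, an average of $f$ over at least $n$ i.i.d. points deviates from its mean by at most

$$
C\big(\sqrt{pK/n}+K/n\big),\tag{10}
$$

except with probability $4e^{-3K}$. Here $p$ may be either the probability of $B$ or its empirical frequency.

We apply (10) to $u_j-u_{j-1}$ and $\mathbf 1_{B_{j+1}}$ with $(B,K)=(B_j,K_j)$, and to $b$ with $(B_{J+1},K_{J+1})$. A union bound makes these estimates hold for all $y$ and $j$, except with probability $CJn^{-2}$. The resulting error scale is

$$
\eta=\sum_{j\le J+1}\Big(\sqrt{q_jK_j/n}+K_j/n\Big)\le\frac{CJ}{M\sqrt{\log M}}.
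$$

In particular, $J^2\eta=o(1/M)$.

Draw the offsets independently and uniformly from $[0,M)$. For fixed $y$, the vectors $\theta(z)$ are i.i.d. uniform modulo $M$. We can therefore fix offsets such that, for all $y$ and $j\ge1$,

$$
|\mu u_j-\bar\psi|\le C\eta,\qquad|\mu b-1/M|\le C\eta,\qquad\mu(B_j)\le q_j.\tag{11}
$$

**Step 4: The problem and its minimax rate.** Let $\lambda_j=2(J+1-j)$. The hypotheses are the loss functions

$$
f_{y,D}=u_J+b\,\mathbf 1_{\mathcal Z\setminus D}\quad(D\subseteq\mathcal Z),\qquad h_{y,j}=u_{j-1}-\lambda_j(\mathbf 1_{B_j}-q_j)\quad(2\le j\le J+1).
$$

For large $J$ they take values in $[-2J,2J]$. We rescale them at the end.

Fix any distribution $\nu$. Since $f_{y,D}\ge u_J=h_{y,J+1}$, some $h_{y,j}$ is optimal for $\nu$. For $2\le i<j$, the nesting of the sets and $\lambda_i\ge\lambda_j+2$ give

$$
h_{y,j}-h_{y,i}\ge\mathbf 1_{B_i}-\lambda_iq_i.
$$

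An optimal $h_{y,j}$ therefore has $\nu(B_i)\le2Jq_i$ for all $i<j$. The case $i=1$ holds because $q_1\ge1$.

By Step 3, except with probability $CJn^{-2}$, the empirical and population risks of every $h_{y,j}$ differ by at most

$$
\mathrm{pen}(y,j)=CJ\sum_{i<j}\Big(\sqrt{\hat\nu(B_i)K_i/n}+K_i/n\Big),
$$

where $\hat\nu$ is the empirical measure. Consider the learner that minimizes empirical risk plus this penalty over the $h_{y,j}$. On the same event, its excess risk is at most twice the penalty of an optimal hypothesis. Taking expectations gives

$$
\epsilon_n\le CJ^{3/2}\eta+CJ^2n^{-2}=o(1/M).
$$

**Step 5: The algorithm.** Let $D$ be the set of distinct sample points, and let $y=y(D)$. Output $W=f_{y,\,D\cap B_{J+1}}$, which equals $f_{y,D}$ as a function.

Adding $z$ to $D$ advances each clock of $z$ by exactly one. By the definition of $b$,

$$
\ell(W,z)=u_J\big(\theta^{D\cup\{z\}}(z)\big)+\mathbf 1\{z\notin D\}/M,
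$$

where the superscript indicates the set that determines the clocks. Replacing one example changes $D\cup\{z\}$ by at most two elements, both different from $z$. Each moves $\theta_j(z)$ by at most $P_{j+1}/M$. Step 1 therefore gives $\beta\le(4J+1)/M$.

Counting the possible outputs with (11) gives

$$
I(W;S)\le K_J+2nq_{J+1}\le\frac{Cn\log M}M.
$$

By (11), $L^*=\bar\psi+O(\eta)$. On the sample, the loss of $W$ equals $u_J$, so Step 3 gives $\widehat{\mathcal R}=o(1/M)$. Step 3 also gives

$$
\mathbb E\mu(b\mathbf 1_D)\le\mathbb E\frac1{2n}\sum_ib(Z_i)=\frac1{2M}+o(1/M).
$$

Since $L_\mu(W)=\mu u_J+\mu b-\mu(b\mathbf 1_D)$, we obtain $\mathcal R\ge1/(2M)-o(1/M)$.

Finally, rescale the losses by $x\mapsto(x+2J)/(4J)$. Then $\mathcal R\ge1/(10JM)$, $|\widehat{\mathcal R}|+\bar\epsilon=o(\mathcal R)$ and $\beta\le2/M$. For large $J$,

$$
n^{1/3}\beta\,\frac{I(W;S)}n\le\frac{C\log^{7/3}M}M\le\mathcal R\log^3n.
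$$

This proves Theorem 5.1. ∎

## Appendix E: Omitted Proof in Section 6

Let $\tilde\mu$ be the empirical measure of the $2n$ entries of $\widetilde Z$, and let $G=L^*-\mathbb E\inf_wL_{\tilde\mu}(w)$. We first show that $G\le C\bar\epsilon$.

Draw $n$ positions of $\widetilde Z$ uniformly with replacement. Run a learner with worst-case excess risk at most $\bar\epsilon$ on the corresponding examples, and call its output $W'$. Then $G\le L^*-\mathbb EL_{\tilde\mu}(W')+\bar\epsilon$.

Enlarge the set of drawn positions to exactly $n$ positions, without looking at the data. Call their entries $X_1,\dots,X_n$. The other $n$ entries are independent of $W'$, so Lemma B.1 gives

$$
2n\big(L^*-\mathbb EL_{\tilde\mu}(W')\big)\le\mathbb E\Phi\Big(\sum_{j\le n}\delta_{X_j}+n\mu\Big)\le Cn\bar\epsilon.
$$

Hence $G\le C\bar\epsilon$.

Now condition on $\widetilde Z$. The training examples are independent, and the average of their laws is $\tilde\mu$. Restrict the problem to the entries of $\widetilde Z$, and identify hypotheses that have the same losses there. This increases neither $\epsilon_n$ nor $\beta$. The output becomes $\Lambda$, and the conditional value of $\iota$ has mean at most $I(\Lambda;U|\widetilde Z)/n$.

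The conditional excess risk has mean $(\mathcal R+\widehat{\mathcal R})/2+G$, and the conditional excess training risk has mean $\widehat{\mathcal R}+G$. Apply (2) conditionally and average:

$$
\frac{\mathcal R+\widehat{\mathcal R}}2+G\le2(\widehat{\mathcal R}+G)+C\Big(\bar\epsilon+\min\{1,n^{1/3}\beta\log^3n\}\,\frac{I(\Lambda;U|\widetilde Z)}n\Big).
$$

Rearranging and using $G\le C\bar\epsilon$ proves Theorem 6.1. ∎
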